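\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{xspace}

\newtheorem{lemma}{Lemma}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\strip}{\textsc{Strip Cover}\xspace}
\newcommand{\rr}{\textsc{RoundRobin}\xspace}
\newcommand{\opt}{\textsc{Opt}}

\begin{document}

\title{\bf Skeleton Crew: \\ Strip Cover with Few Sensors Awake}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \strip problem, sensors with finite batteries must keep a line
segment covered for as long as possible. A battery drains at a rate
equal to the sensor's radius, and radii may be reset finitely many
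times. Bar-Noy, Baumer and Rawitz showed that waking one sensor at a
time loses a factor of exactly $\frac32$ in the worst case. We ask how
much is lost when at most $k$ sensors may be awake at a time. We show
that the worst-case factor, over all instances of all sizes, is
$1+(\frac14+o(1))/k$ as $k\to\infty$. The same formula holds if only
the average number of awake sensors is limited. It also gives the
worst-case ratio of $k$-disk solutions to \textsc{Connected Range
Assignment} for points on a line, where tight bounds were known for
one and two disks.
\end{abstract}

\medskip
\noindent
\textbf{Keywords}: sensor scheduling, strip cover, network lifetime,
sum of radii, sparse covers.

\section{Introduction}

Consider a line segment guarded by battery-powered sensors with
adjustable radii. The longest-lived schedule may need all of the
sensors to be awake together, each watching a small piece of the
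segment. At the other extreme is \rr, in which one sensor at a time
watches the whole segment. Bar-Noy, Baumer and Rawitz~\cite{BBR}
proved that \rr always attains two thirds of the optimal lifetime. How
many sensors have to be awake in order to recover nearly all of the
remaining third?

Formally, an instance of \strip consists of locations $x\in[0,1]^n$
and positive battery charges $b_1,\dots,b_n$. A sensor with radius
$\rho_i$ covers $[x_i-\rho_i,x_i+\rho_i]$ and spends $\rho_i$ units of
charge per unit of time. It is \emph{awake} if $\rho_i>0$. Let
$\opt(x,b)$ be the optimal lifetime, and let $\opt_k(x,b)$ be the
optimal lifetime with at most $k$ sensors awake at any time. We study
\[
\gamma_k=\sup_{n,x,b}\ \frac{\opt(x,b)}{\opt_k(x,b)}~.
\]
Since $\opt_1$ is the lifetime of \rr, the theorem of~\cite{BBR} says
that $\gamma_1=\frac32$.

\paragraph*{\bf Motivation.}
Sensors that are awake together must be coordinated and must share a
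channel on which to report. A base station may be able to listen to
only a few of them. The ratio $\gamma_k$ tells us how much of this
capacity to provide before we know how many sensors there will be, or
where.

\paragraph*{\bf Models.}
Throughout the paper, radii may be reset finitely many times. The
limit on awake sensors can be imposed at every moment, as above, or
only on average over the lifetime. We write $\bar\gamma_k$ for the
worst-case ratio under the second rule, so $\bar\gamma_k\le\gamma_k$.
Both rules differ from \emph{duty cycling}, in which the sensors are
partitioned into disjoint shifts. Here a sensor may serve in several
crews.

\paragraph*{\bf Related work.}
Bar-Noy and Baumer~\cite{BB} introduced \strip and placed the
approximation ratio of \rr between $\frac32$ and $1.82$. Bar-Noy,
Baumer and Rawitz~\cite{BBR} closed this gap, and showed that duty
cycling cannot guarantee a ratio below $\frac32$, however large the
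shifts are. Shifts of size at most $k$ were studied in~\cite{guards}.

Covering a segment once, at minimum cost, by disks of adjustable
radius was studied by Agnetis et al.~\cite{AGMP} and by Li, Sun and
Zhao~\cite{LSZ}. The closest results on the number of disks are those
of Chambers et al.~\cite{CRA} for \textsc{Connected Range Assignment}
(CRA), in which disks centered at given points must form a connected
set of minimum total radius. They showed that the best one-disk
solution has ratio $\frac32$, and that the best two-disk solution has
ratio at most $\frac43$ in general and exactly $\frac54$ on a line.
They also showed that no fixed number of disks is always optimal. We
know of no earlier work that determines the rate of convergence in $k$
for either problem.

\paragraph*{\bf Our results.}
We prove that $\gamma_k\ge\bar\gamma_k\ge1+\frac1{4k+4}$ for every $k$
(Section~\ref{sec:lower}), and that $\gamma_k\le1+(\frac14+o(1))/k$ as
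$k\to\infty$ (Section~\ref{sec:upper}). Thus, as $\eps\to0$, keeping a
$1-\eps$ fraction of the optimal lifetime takes $(\frac14+o(1))/\eps$
awake sensors in the worst case. Both bounds carry over to CRA on a
line (Section~\ref{sec:cra}).

As in~\cite{BBR}, we treat each constant strip of a schedule
separately. A standard duality argument (see, e.g.,~\cite{CV}) turns
batteries into weights, and the task becomes to remove sensors from a
weighted cover at little cost. Our main tool is a measure-preserving
map that removes most sensors while preserving the expected radius of
each. The pigeonhole argument behind Poincar\'e's recurrence theorem
shows that the sparse cover can be made to come close to breakpoints
of the original cover at two places. Between these places it serves as
a shortcut.

\section{Preliminaries}
\label{sec:prelim}

\paragraph*{\bf Problems.}
A \emph{schedule} of lifetime $T$ consists of step functions
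$\rho_i:[0,T]\to[0,\infty)$ such that $\int_0^T\rho_i\le b_i$ for
every $i$, and $[0,1]$ is covered at every time. Optimal lifetimes are
suprema.

In the weighted problem, sensor $i$ has a weight $w_i>0$ in place of a
battery. A \emph{range} is a closed interval of positive length
centered at a sensor. Its \emph{cost} is its length times the weight
of that sensor. A \emph{cover} $\tau$ of an interval is a finite list
of ranges whose union contains the interval. Its \emph{size} $|\tau|$
is the number of ranges, and $\cost(\tau)$ is their total cost. A
sensor may appear more than once, but all except its longest range can
then be discarded. A \emph{chain} from $X$ to $Y$ is a sequence of
ranges placed end to end, starting at $X$ and ending at $Y$.

\paragraph*{\bf Tilings.}
A \emph{tiling} $\calT$ is a weighted instance given by
\emph{breakpoints} $0=s_0<\dots<s_n$, with one sensor at the midpoint
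of each \emph{tile} $I_i=[s_{i-1},s_i]$. We write
$\ell_i=s_i-s_{i-1}$, $|\calT|=n$ and $\cost(\calT)=\sum_iw_i\ell_i$.
A cover of $\calT$ is a cover of $[0,s_n]$ by these sensors. A tiling
is \emph{derived} from another instance if each of its covers yields a
cover of that instance of no greater size and cost. This relation is
transitive.

\begin{lemma}
\label{lem:stretch}
If a weighted instance has a cover $\tau$, then it has a derived
tiling of size at most $|\tau|$ and cost at most $\cost(\tau)$.
\end{lemma}
\begin{proof}
Sort a minimal subcover from left to right. Consecutive ranges
intersect, and the first and last contain the two ends of the
interval. Lay the ranges end to end, keeping their weights, to form a
tiling. Map the ends of the tiling to the ends of the interval, map
each midpoint to its original sensor, and interpolate linearly. This
map is $1$-Lipschitz and its image contains the interval. Hence any
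radii that cover the tiling also cover the interval.
\end{proof}

By scaling lengths and weights independently, we can turn any tiling
into an \emph{$N$-tiling}, whose length and cost both equal $N$. Let
$w(y)$ be the weight of the tile containing $y$, and let
$W(y)=\int_0^yw$. A tiling is \emph{reduced} if every cover of smaller
size has greater cost. Repeated use of Lemma~\ref{lem:stretch} derives
from any tiling a reduced one of no greater cost.

\begin{lemma}
\label{lem:reduced}
A reduced $N$-tiling has the following properties.
\begin{enumerate}
\item[(a)] For all $i$ and $t\ge0$, the tiles other than $I_i$ that are
contained in $[s_{i-1}-t,s_i+t]$ have total cost at most $2tw_i$.
\item[(b)] Every weight is at least $\frac13$.
\item[(c)] Both $W(y)$ and $N-W(N-y)$ are at most $\sqrt{Ny}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), increase the radius of sensor $i$ by $t$ and delete the tiles
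in question. Taking $t=N$ gives $N\le(2N+\ell_i)w_i$, and (b) follows.
Taking $t=s_{i-1}$ gives $W(s_{i-1})\le2s_{i-1}w_i$, so $W(y)\le2yw_i$
on $I_i$. Thus $W(y)/\sqrt y$ is nondecreasing, and its final value is
$\sqrt N$. The other half of (c) is symmetric.
\end{proof}

We will twice choose a scale at which there are few tiles. The
following holds because the intervals $(B_j,B_{j+1}]$ are disjoint.

\begin{observation}
\label{obs:scale}
Let $B_1,d>1$ and $\eta>0$, and put $B_{j+1}=B_j^d$. For every
$N$-tiling there is a $j\le\lceil1/\eta\rceil$ such that the tiles
with lengths in $(B_j,B_j^d]$ have total length at most $\eta N$. The
same statement holds with total cost in place of total length.
\end{observation}

Constants hidden by $O(\cdot)$ are absolute. In statements about
$N$-tilings, $o(\cdot)$ refers to $N\to\infty$ with the other
parameters fixed, uniformly over the tilings.

\section{A Lower Bound}
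\label{sec:lower}

The length of a chain starting at $0$ is twice an alternating sum of
sensor locations. We place the sensors close to a lattice, so that
many small deviations must add up before this sum reaches the right
value.

Fix $k$, and consider the $2k$ tiles of lengths
\[
k,\ 1,\ k-1,\ 2,\ \dots,\ 1,\ k~.
\]
Their total length is $\Lambda=k(k+1)$. Let $x_1,\dots,x_{2k}$ be
their midpoints.

\begin{lemma}
\label{lem:waste}
Every cover of $[0,\Lambda]$ by $j$ ranges centered in
$\{0,x_1,\dots,x_{2k},\Lambda\}$ has total length at least
$\Lambda+\frac k2-\frac j4$.
\end{lemma}
\begin{proof}
We may assume that the cover is minimal. Let its ranges be
$[u_1,v_1],\dots,[u_j,v_j]$ from left to right. The numbers $-u_1$,
$v_t-u_{t+1}$ for $1\le t<j$, and $v_j-\Lambda$ are nonnegative, and
their sum is the total length minus $\Lambda$. Let
\[
A=\sum_{t=1}^j(-1)^{j-t}(u_t+v_t)~.
\]
Then $A-\Lambda$ is a signed sum of the same numbers, so the total
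length is at least $\Lambda+|A-\Lambda|$.

Put $p=k+\half$. We have $2x_1=k$, and the differences
$2x_{i+1}-2x_i$ are alternately $k+1$ and $k$. Also
$2\Lambda=(2k+1)p-\half$. Hence every doubled center $u_t+v_t$ lies in
$p\mathbb Z+\{0,-\half\}$. Since $A$ has $\lceil j/2\rceil$ plus signs
and $\lfloor j/2\rfloor$ minus signs, $A=zp+\theta$ for an integer $z$
and some $\theta\in[-\frac{j+1}4,\frac j4]$. On the other hand,
\[
\Lambda=kp+\tfrac k2=(k+1)p-\tfrac{k+1}2~.
\]
Whether $z\le k$ or $z\ge k+1$, we get $|A-\Lambda|\ge\frac k2-\frac j4$.
\end{proof}

\begin{theorem}
\label{thm:lower}
$\gamma_k\ge\bar\gamma_k\ge1+\frac1{4k+4}$ for every $k\ge1$.
\end{theorem}
\begin{proof}
By scaling we may work on $[0,\Lambda]$. Give the sensor at $x_i$ the
battery $b_i=\ell_i/2$. Running all the tiles together gives lifetime
$1$. If a schedule of lifetime $T$ has at most $k$ sensors awake on
average, then integrating Lemma~\ref{lem:waste} over time gives
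$T(\Lambda+\frac k4)\le2\sum_ib_i=\Lambda$.
\end{proof}

\section{A Matching Upper Bound}
\label{sec:upper}

Our aim is to cover a suitable $N$-tiling by about $N$ ranges at cost
about $N+\frac14$. We first give a random procedure that thins a
chain, and use it to bring the tiling into a normal form. We then show
that the weights are nearly constant in most short windows. Next, we
find sparse shortcuts between such windows. Finally, we choose which
shortcuts to take, and return from weights to batteries.

\subsection{Thinning a Chain}

Consider a chain with endpoints $t_0<\dots<t_m$ and lengths
$\ell_i=t_i-t_{i-1}$. Given \emph{widths} $L_0,\dots,L_m\ge0$, put
\[
\ell_i'=\ell_i+|L_i-L_{i-1}|~,\qquad
M_i=\max\{L_{i-1},L_i\}~,\qquad
p_i=\min\{1,\ell_i'/M_i\}~,
\]
with $p_i=1$ if $M_i=0$. To \emph{thin} the chain, choose $U_0$
uniformly in $[-\half,\half]$ and do the following for $i=1,\dots,m$.
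\begin{itemize}
\item If $U_{i-1}<p_i-\half$, give the $i$th sensor a range of length
$\ell_i'-2M_iU_{i-1}$, and set $U_i=-U_{i-1}$.
\item Otherwise, skip the $i$th sensor, and set $U_i=U_{i-1}-p_i$.
\end{itemize}
We ignore the finitely many values of $U_0$ for which some comparison
is a tie.

\begin{lemma}
\label{lem:thin}
The map $U_0\mapsto U_m$ is a measure-preserving bijection of
$[-\half,\half]$, up to finitely many points. The $i$th sensor is used
with probability $p_i$, and its expected length, counted as zero when
it is skipped, is $\ell_i'$. The ranges cover the interval from
$t_0+L_0U_0$ to $t_m+L_mU_m$. If all widths are equal, they form a
chain between these points.
\end{lemma}
\begin{proof}
Step $i$ reflects $[-\half,p_i-\half)$ onto $(\half-p_i,\half]$ and
translates the rest onto the rest. Thus it preserves measure, and
every $U_i$ is uniform. Given that the sensor is used, its length is
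positive and $U_{i-1}$ has mean $(p_i-1)/2$. Its expected length is
therefore $p_i(\ell_i'+M_i(1-p_i))=\ell_i'$.

Let $F_i=t_i+L_iU_i$ and $\Delta=|L_i-L_{i-1}|$. Replacing $L_{i-1}$
and $L_i$ by $M_i$ moves $F_{i-1}$ and $F_i$ by at most $\Delta/2$ in
total. If the sensor is skipped, then
$F_i-F_{i-1}\le\ell_i-M_ip_i+\Delta/2\le0$. If it is used, its range is
\[
[\,t_{i-1}+M_iU_{i-1}-\Delta/2,\ \ t_i+M_iU_i+\Delta/2\,]~,
\]
which starts at or before $F_{i-1}$ and ends at or after $F_i$.
Coverage follows by induction. When $\Delta=0$, all these inequalities
are equalities.
\end{proof}

To cover a whole tiling, we let the widths tend to zero at its ends.

\begin{lemma}
\label{lem:crude}
Let $0<\eta\le\half$, and let $N$ be large in terms of $\eta$. Every
reduced $N$-tiling has a random cover of expected cost at most
$N+O(\eta)$ that uses each sensor at most once, with probabilities
$p_i$ satisfying
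\[
\sum_i\max\{0,\ p_i-\ell_i/\eta^3\}=O(\eta N)~.
\]
\end{lemma}
\begin{proof}
Let $y_0=N^{-2}$ and
$f(y)=\min\{\eta^3,(y/N)^{3/4},(1-y/N)^{3/4}\}$. By
Lemma~\ref{lem:reduced}(c), some tile $I_g$ meeting $[y_0,2y_0]$ has
weight $O(N^{3/2})$. Choose $I_h$ symmetrically at the right end. Thin
the chain $I_g,\dots,I_h$ with width $0$ at its two ends and width
$f(s_i)$ at each inner breakpoint $s_i$. Sensors $g$ and $h$ are
always used. Increasing their radii by $2y_0$ completes a cover of
$[0,N]$ at cost $o(1)$.

Since $(w_g+w_h)f(2y_0)=o(1)$, the expected cost is at most
$N+\int_0^Nw|f'|+o(1)$. The function $f$ is constant on
$[\eta^4N,(1-\eta^4)N]$. For $y\le\eta^4N$,
Lemma~\ref{lem:reduced}(c) gives
\[
\int_{y/2}^yw|f'|=O\bigl(W(y)f(y)/y\bigr)=O\bigl((y/N)^{1/4}\bigr)~.
\]
Summing over dyadic intervals at both ends gives $\int_0^N w|f'|=O(\eta)$.

A tile contained in $[\eta^4N,(1-\eta^4)N]$ has $p_i\le\ell_i/\eta^3$.
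A tile $I_i\subseteq[0,\eta^4N]$ with $i>g$ has
$p_i\le\int_{I_i}(1+f')/f$. These probabilities sum to at most
\[
\int_{y_0}^{\eta^4N}\frac{1+f'}f\le4\eta N+O(\log N)~.
\]
The right end is symmetric, and at most four other sensors can be used.
\end{proof}

\subsection{Reduction to Normal Tilings}

From now on we fix $0<\eps\le\frac1{10}$, put $\sigma=\eps^{15}/2$,
and assume that $N$ is large in terms of $\eps$.

\begin{lemma}
\label{lem:normal}
From every tiling $\calT$ one can derive a tiling of cost at most
$(1+O(\eps)/N)\cost(\calT)$ which, when scaled to an $N$-tiling, has
the following properties.
\begin{enumerate}
\item[(N1)] It is reduced.
\item[(N2)] Each of its covers costs at least $N-1$.
\item[(N3)] It has $O(\eps N)$ tiles shorter than $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\lambda=\eps^4/N$, and let $\mu$ be the infimum of
$N\ln\cost(\calS)+\lambda|\calS|$ over the tilings $\calS$ derived
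from $\calT$. It is finite, because the costs of the covers of $\calT$
are bounded away from zero. Let $\calS$ be derived from $\calT$, and
let $\tau$ be a cover of the $N$-tiling obtained by scaling $\calS$.
Lemma~\ref{lem:stretch} and the inequality $\ln z\le z-1$ give
\begin{equation}
\label{eq:score}
\mu\le N\ln\cost(\calS)+\cost(\tau)-N+\lambda|\tau|~.
\end{equation}
Take $\calS$ reduced with $\cost(\calS)\le\cost(\calT)$, and take
$\tau$ from Lemma~\ref{lem:crude} with $\eta=\eps$. Its expected size
is $O(N/\eps^3)$, so $\mu\le N\ln\cost(\calT)+O(\eps)$.

Now choose $\calS$ within $\lambda/2$ of the infimum. Its cost is as
claimed. By~\eqref{eq:score}, every cover $\tau$ of the scaled tiling
satisfies
\begin{equation}
\label{eq:local}
\cost(\tau)-N\ge\lambda\bigl(|\calS|-|\tau|-\tfrac12\bigr)~.
\end{equation}
This gives (N1). It also gives (N2), since we may assume that
$|\tau|\le|\calS|$. Finally, apply~\eqref{eq:local} to the cover of
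Lemma~\ref{lem:crude} with $\eta=\eps^5$. Taking expectations gives
$\sum_i(1-p_i)=O(\eps N)$. Each tile shorter than $\sigma=\eta^3/2$ has
$(1-p_i)+\max\{0,p_i-\ell_i/\eta^3\}\ge\half$, and (N3) follows.
\end{proof}

We call an $N$-tiling with these three properties \emph{normal}.

\subsection{Finding Calm Windows}

In a reduced tiling, a sensor cannot be much cheaper than its
surroundings, since it would then absorb them. This forces the weights
to be locally almost constant.

\begin{lemma}
\label{lem:flat}
Fix $h\ge2$, and let $\underline w(y)$ be the least weight of a tile
meeting $[y-h,y+h]$. In a reduced $N$-tiling,
$\int_0^N(w-\underline w)=o(N)$.
\end{lemma}
\begin{proof}
Fix $\eta>0$. By Observation~\ref{obs:scale} there is a
$D\ge\max\{h,1/\eta\}$, bounded in terms of $h$ and $\eta$, such that
the tiles with lengths in $(D,D^3]$ cost at most $\eta N$. Put $t=D^2$.
Call a tile \emph{huge} if it is longer than $D^3$. Call it
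\emph{inner} if its length is at most $D$ and it is farther than $t$
from $0$, from $N$, and from every huge tile.

By Lemma~\ref{lem:reduced}(a), the tiles of length at most $D$ within
distance $t$ of a huge tile $I_i$ cost at most
$2(t+D)w_i\le4\eta w_i\ell_i$. By Lemma~\ref{lem:reduced}(c), those
within distance $t$ of $0$ or $N$ cost $o(N)$. So the huge and inner
tiles together cost at least $(1-5\eta)N-o(N)$.

On a huge tile we have $\underline w=w$ except within distance $h$ of
its ends. The integral of $\underline w$ over it is thus at least
$1-2\eta$ times its cost. For a point $y$ outside the huge tiles,
apply Lemma~\ref{lem:reduced}(a) to the tile attaining
$\underline w(y)$. It shows that the inner tiles contained in
$[y-t+h,y+t-h]$ cost at most $(2t+D)\underline w(y)$, where the term
$D$ accounts for that tile itself. Each inner tile is counted in this
way for a set of points $y$ of measure at least $2t-2h-D$. Hence the
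integral of $\underline w$ outside the huge tiles is at least
$\frac{2t-3D}{2t+D}\ge1-2\eta$ times the cost of the inner tiles.

Altogether $\int_0^N\underline w\ge(1-7\eta)N-o(N)$. Since
$\int_0^N w=N$ and $\eta$ was arbitrary, the lemma follows.
\end{proof}

Fix a normal $N$-tiling, and set
\[
\delta=\eps\sigma~,\qquad R=\lceil\delta^{-2}\rceil~,\qquad
Q=R^{3R}~,\qquad \xi=Q^{-4}~.
\]
By Observation~\ref{obs:scale} there is a $B\ge1/\xi$ such that the
tiles with lengths in $(B,B^9]$ have total length at most $\delta N$.
Put
\[
L=B^3~,\qquad H=B^8~.
\]
The number $B$ comes from a finite list that depends only on $\eps$,
so $N$ is large compared with all these parameters.

A \emph{window} is an interval $[jL,(j+1)L]\subseteq[0,N]$ with $j$ an
integer. For a window $a$ with center $z_a$, let $V_a=[z_a-H,z_a+H]$,
and let $\omega_a$ be the least weight of a tile meeting $V_a$.

\begin{definition}
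A window $a$ is \emph{calm} if
\begin{enumerate}
\item[(C1)] $z_a$ is at distance at least $2H$ from every multiple of $N/Q$;
\item[(C2)] $\omega_a\le1/\delta$ and $\int_{V_a}(w-\omega_a)\le H^{-2}$;
\item[(C3)] tiles longer than $B$ occupy measure at most $H/100$ in $V_a$.
\end{enumerate}
A tile is \emph{regular} if it has length at least $\sigma$ and is
contained in a calm window.
\end{definition}

\begin{lemma}
\label{lem:regular}
All but $O(\eps N)$ tiles are regular.
\end{lemma}
\begin{proof}
By (N3) we need only consider tiles of length at least $\sigma$. At
most $N/L+o(N)$ of them are not contained in a window. It is therefore
enough to show that the windows which contain a tile but are not calm
have total length $O(\delta N)$.

A bounded number of windows violate (C1), and we discard them. Those
with $\omega_a>1/\delta$ have total length at most $\delta N$. With
$h=2H$ we have $\underline w\le\omega_a$ on $V_a$, and every point
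lies in $O(H/L)$ of the sets $V_a$. By Lemma~\ref{lem:flat}, only
$o(N)$ windows violate the integral condition in (C2).

There are at most $N/B^9$ tiles longer than $B^9$. The windows $a$ for
which $V_a$ meets such a tile, but $a$ is not contained in it, have
total length $O(HN/B^9)=O(\delta N)$. Any remaining violation of (C3)
by a window containing a tile is due to tiles with lengths in
$(B,B^9]$. By the choice of $B$, this happens for at most
$O(H/L)\cdot\delta N\cdot100/H=O(\delta N/L)$ windows.
\end{proof}

Let $n_a$ be the number of regular tiles in a calm window $a$, and
define its \emph{density} to be $\beta_a=n_a/(\omega_aL)$. Using
Lemma~\ref{lem:reduced}(b), we have
\begin{equation}
\label{eq:density}
\beta_a\le3/\sigma\qquad\text{and}\qquad n_a\le\beta_a\int_aw~.
\end{equation}

\subsection{Analysis of Shortcuts}

The \emph{excess} of a chain $\tau$ from $X$ to $Y$ is
$\ex(\tau)=\cost(\tau)-(W(Y)-W(X))$. It is additive under
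concatenation. Near a calm window, two sensors can carry a chain
approximately wherever we like.

\begin{lemma}
\label{lem:connector}
Let $a$ be calm, and let $u,v$ be within $0.9H$ of $z_a$, with
$v-u\ge H/4$. There is a $d$ with $|d-(v-u)|\le2B$ such that, whenever
$|u'-u|\le L$, there is a chain of two ranges from $u'$ to $u'+d$. Its
sensors have weight at most $\omega_a+H^{-2}$, and its excess is at
most $2/H$.
\end{lemma}
\begin{proof}
Put $D=v-u$. Call a point of $V_a$ bad if its tile is longer than $B$
or has weight above $\omega_a+H^{-2}$. By (C2) and (C3), the bad
points have measure at most $H/100+1<D/4$. So there is a
$y\in[u+D/8,u+3D/8]$ such that neither $y$ nor $y+D/2$ is bad. Let $q$
and $q'$ be the midpoints of their tiles, and let $d=2(q'-q)$. The
intervals $[u',2q-u']$ and $[2q-u',u'+d]$ are centered at $q$ and
$q'$, and their lengths are at least $D/4-2L-3B>0$. Since
$w\ge\omega_a$ on $V_a$, the excess is at most $dH^{-2}\le2/H$.
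\end{proof}

We call such a chain a \emph{connector}. Thinning preserves cost only
in expectation, but we will need to select a rare outcome. The next
lemma provides sparse chains that are almost all cheap.

\begin{lemma}
\label{lem:transport}
Let $a$ and $c$ be calm windows with $z_c-z_a\ge4H$. There is a
measure-preserving injection $\phi$ from a subset of $a$ of measure at
least $(1-7\xi)L$ into $c$ with the following property. For every $y$
in its domain there is a chain from $y$ to $\phi(y)$ of excess at most
$2\xi$ and size at most $2\xi N$, which begins with a connector in
$V_a$ and ends with a connector in $V_c$.
\end{lemma}
\begin{proof}
Call a chain from $X$ to $Y$ \emph{admissible} if $X$ is within $H/4$
of $z_a+H/2$ and $Y$ is within $H/4$ of $z_c-H/2$. We first show that
every admissible chain $\tau$ satisfies
\begin{equation}
\label{eq:floor}
\ex(\tau)\ge-B^2~.
\end{equation}
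By (C3) there are breakpoints $s$ and $s'$ within $H/10$ of $z_a-H/2$
and $z_c+H/2$, respectively. Lemma~\ref{lem:connector} gives a
connector from $s$ to a point of $[X,X+4B]$, and one from a point of
$[Y-4B,Y]$ to $s'$. Together with $\tau$ and the tiles outside
$[s,s']$, they cover $[0,N]$ at cost at most
$N+\ex(\tau)+8B/\delta+2$. By (N2), $\ex(\tau)\ge-8B/\delta-3$, which
implies~\eqref{eq:floor}.

Start with the chain $\tau$ of original tiles between breakpoints
within $H/10$ of $z_a+H/2$ and $z_c-H/2$. Its excess is $0$. Consider
thinning $\tau$ with all widths equal to $L$. If some outcome has
excess below $\ex(\tau)-\xi^2$, replace $\tau$ by that outcome and
repeat. Each thinning moves the ends by at most $L/2$, so all outcomes
of the first $B^4+1$ thinnings are admissible. Since $B^4\xi^2\ge B^2$,
inequality~\eqref{eq:floor} stops the process after at most $B^4$
replacements.

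Let $\tau$ be the final chain, from $X$ to $Y$. Then $\ex(\tau)\le0$.
Its random thinning $\tau'$ runs from $X+LU$ to $Y+LU'$, where $U$ is
uniform in $[-\half,\half]$ and $U\mapsto U'$ is a measure-preserving
bijection. The expected cost of $\tau'$ is $\cost(\tau)$. By (C2),
$W(y)-\omega_ay$ varies by at most $H^{-2}$ on $V_a$, and likewise for
$c$. Thus $\mathbb E\ex(\tau')\le\ex(\tau)+2H^{-2}$. Because the
process has stopped, the variable
\[
\ex(\tau')-\ex(\tau)+\xi^2
\]
is nonnegative, and its mean is at most $2\xi^2$. By Markov's
inequality, $\Pr[\ex(\tau')>\xi]\le2\xi$. Also
$\mathbb E|\tau'|\le N/L\le\xi^2N$, so $\Pr[|\tau'|>\xi N]\le\xi$.

Finally, attach to the two ends of $\tau'$ the connectors given by
$(u,v)=(z_a,X)$ and $(u,v)=(Y,z_c)$. The resulting chain runs from
$z_a+LU+e$ to $z_c+LU'+e'$, where $e$ and $e'$ do not depend on $U$
and $|e|,|e'|\le2B$. Each end misses its window with probability at
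most $2B/L\le2\xi$. Discard the four bad events, whose total
probability is at most $7\xi$, and let $\phi$ send the start of each
remaining chain to its end. These chains have excess at most
$\xi+4/H\le2\xi$ and size at most $\xi N+4\le2\xi N$.
\end{proof}

Let $r$ be a number with $1/(\eps Q)\le r\le\sigma/3$. A
\emph{shortcut} between two calm windows is a cover of an interval
$[s,s']$, where $s$ and $s'$ are breakpoints in the two windows, of
size at most $\eps rN$ and cost at most $W(s')-W(s)+(1+\eps)r$.

\begin{lemma}
\label{lem:recur}
Let $a_1,\dots,a_m$, with $m\le Q$, be calm windows whose centers are
at least $4H$ apart. If there is no shortcut between any two of them,
then $r\sum_j\beta_{a_j}\le1+\eps$.
\end{lemma}
\begin{proof}
Order the windows from left to right, and put
$t_j=r/(2\omega_{a_j})\le\sigma/2$. Let $A_j$ consist of the initial
and final segments of length $t_j$ of all regular tiles in $a_j$. Its
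measure is $2t_jn_{a_j}=r\beta_{a_j}L$.

Choose $y_1$ uniformly in $a_1$, and obtain $y_{j+1}\in a_{j+1}$ from
$y_j$ by the map of Lemma~\ref{lem:transport}. These maps are
measure-preserving injections, so the event $G$ that all the $y_j$ are
defined has probability at least $1-7Q\xi$. For the same reason, the
values of $y_j$ on $G$ miss at most a $7Q\xi$ fraction of $a_j$, and
\[
\Pr[\,G\text{ and }y_j\in A_j\,]\ge r\beta_{a_j}-7Q\xi~.
\]
Suppose that $r\sum_j\beta_{a_j}>1+\eps$. Since $7Q^2\xi\le\eps$,
these probabilities sum to more than $1$. So some outcome in $G$ has
$y_i\in A_i$ and $y_j\in A_j$ with $i<j$. Concatenation gives a chain
from $y_i$ to $y_j$ of excess at most $2Q\xi$ and size at most
$2Q\xi N\le\eps rN$.

Let $s$ be a breakpoint in $a_i$ with $e=|y_i-s|\le t_i$, and write
$\omega=\omega_{a_i}$. We now measure the excess from $s$ instead of
$y_i$. If $y_i\le s$, this adds $W(s)-W(y_i)\le\omega e+H^{-2}$. If
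$y_i>s$, we increase the radius of the first range by $e$ in order to
reach $s$. This costs at most $2e(\omega+H^{-2})$, while
$W(y_i)-W(s)\ge\omega e$. In both cases the excess grows by at most
$\omega e+H^{-2}\le r/2+H^{-2}$. We treat the right end in the same
way. Since $r+2Q\xi+2H^{-2}\le(1+\eps)r$, we obtain a shortcut, a
contradiction.
\end{proof}

\subsection{Putting It All Together}

\begin{lemma}
\label{lem:assemble}
A normal $N$-tiling has a cover of size at most $(1+O(\eps))N$ and
cost at most $N+\frac14+O(\eps)$.
\end{lemma}
\begin{proof}
For $0\le j\le3R$, cut $[0,N]$ into $R^j$ equal intervals. By (C1), no
calm window is cut. For each such interval $I$, let $\beta(I)$ be the
largest density of a calm window in $I$, or $0$ if there is none. The
average of $\beta(I)$ over level $j$ is nonincreasing in $j$ and lies
in $[0,3/\sigma]$. Hence for some $j<3R$ it drops by at most
$1/(\sigma R)\le\eps\delta$ from level $j$ to level $j+1$. Put $P=R^j$.
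Call the $P$ intervals of level $j$ \emph{blocks}, and the $RP\le Q$
intervals of level $j+1$ \emph{cells}. We use shortcuts with
$r=\delta/P$, which lies in the permitted range.

A block $I$ is \emph{crowded} if $\beta(I)>1$. A cell $J$ of a crowded
block $I$ is \emph{typical} if $\beta(J)\ge(1-\eps)\beta(I)$. The
other cells of crowded blocks have $\beta(I)-\beta(J)>\eps$, so their
total length is at most $\delta N$. Represent each typical cell $J$ by
a calm window in $J$ of density $\beta(J)$. By (C1), the centers of
the representatives are at least $4H$ apart.

Split the list of typical cells into consecutive \emph{runs}, from
left to right. A run begins with the first unassigned cell. It ends
with the last typical cell whose representative can be reached by a
shortcut from the representative of its first cell. If there is no
such cell, the run has just one cell. By construction, no shortcut
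joins the representatives of the first cells of two runs.
Lemma~\ref{lem:recur} therefore gives
\begin{equation}
\label{eq:runs}
r\sum_Im_I\beta(I)\le\frac{1+\eps}{1-\eps}~,
\end{equation}
where $m_I$ is the number of runs contained in the crowded block $I$.

Select every run that meets more than one block; there are at most
$P$ of them. In each crowded block $I$, put $f_I=\min\{1,\beta(I)/4\}$,
and from its $m_I$ runs select the $\lceil f_Im_I\rceil$ that contain
the most regular tiles. By~\eqref{eq:runs}, the number of selected
runs is at most
\[
2P+\frac14\sum_Im_I\beta(I)\le\frac{1/4+O(\eps)}r~.
\]
For each selected run with more than one cell, take its shortcut in
place of the tiles between the shortcut's two breakpoints. These sets
of tiles are disjoint. We obtain a cover of cost at most
$N+\frac14+O(\eps)$, in which the shortcuts contribute $O(\eps N)$
ranges.

It remains to count the surviving tiles. By Lemma~\ref{lem:regular},
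$O(\eps N)$ tiles are not regular. The cells of crowded blocks that
are not typical contain at most $\delta N/\sigma=\eps N$ regular
tiles. The number of regular tiles in the first and last cells of the
selected runs is
\[
O\Bigl(\frac1r\cdot\frac N{RP\sigma}\Bigr)
=O\Bigl(\frac N{\delta R\sigma}\Bigr)=O(\eps N)~.
\]
Every other survivor is a regular tile in an uncrowded block or in an
unselected run. By~\eqref{eq:density}, a block $I$ contains at most
$\beta(I)\int_Iw$ regular tiles. If $I$ is not crowded, this is at
most $\int_Iw$. If $I$ is crowded, its unselected runs contain at most
\[
(1-f_I)\,\beta(I)\int_Iw\le\int_Iw
\]
regular tiles, because $\beta(1-\beta/4)\le1$ for every $\beta$. These
integrals sum to $N$.
\end{proof}

\begin{theorem}
\label{thm:weighted}
For every $\eps>0$ there is a $k_0$ such that the following holds for
all $k\ge k_0$. If sensors on a segment have arbitrary positive weights,
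and $\tau$ is a cover of the segment, then there is a cover of size at
most $k$ and cost at most $\bigl(1+\frac{1/4+\eps}k\bigr)\cost(\tau)$.
\end{theorem}
\begin{proof}
Let $N=k/(1+c\eps)$, where $c$ is the absolute constant in the size
bound of Lemma~\ref{lem:assemble}. Apply Lemmas~\ref{lem:stretch},
\ref{lem:normal} and~\ref{lem:assemble} in turn. They give a cover of
the segment of size at most $k$, whose cost is at most $\cost(\tau)$
times
\[
\Bigl(1+\frac{O(\eps)}N\Bigr)\Bigl(1+\frac{1/4+O(\eps)}N\Bigr)
=1+\frac{1/4+O(\eps)}k~.
\]
Dividing $\eps$ by an absolute constant completes the proof.
\end{proof}

\subsection{Strip Cover}

We can now answer the question of the introduction.

\begin{theorem}
\label{thm:main}
As $k\to\infty$, both $\gamma_k$ and $\bar\gamma_k$ are
$1+(\frac14+o(1))/k$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:lower}, it suffices to show that
$\gamma_k\le\alpha$ for $k\ge k_0$, where $\alpha=1+(\frac14+\eps)/k$
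and $k_0$ is as in Theorem~\ref{thm:weighted}. Fix an instance. Let
$K\subseteq[0,1]^n$ be the compact set of radius vectors that cover
$[0,1]$ and have at most $k$ positive entries.

Let $\rho$ be any radius vector that covers $[0,1]$. We claim that
some convex combination of finitely many members of $K$ is at most
$\alpha\rho$ in every coordinate. Otherwise, $\alpha\rho$ lies outside
the closed convex set $\operatorname{conv}(K)+\mathbb R_{\ge0}^n$.
Separation then gives a vector $w\ge0$ with
\[
\min_{\rho'\in K}w\cdot\rho'>\alpha\,w\cdot\rho~.
\]
The inequality survives a small perturbation that makes all weights
positive. Since radii above $1$ are never needed, this contradicts
Theorem~\ref{thm:weighted}.

Now cut a schedule of lifetime $T$ into strips on which the radii are
constant. For a strip of duration $t$ with radii $\rho$, let
$\sum_j\theta_j\rho^j\le\alpha\rho$ be a combination as above. Replace
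the strip by the vectors $\rho^j$, running each for time
$\theta_jt/\alpha$. No sensor spends more charge than before, at most
$k$ sensors are awake at any time, and the new lifetime is $T/\alpha$.
\end{proof}

\section{Connected Range Assignment on a Line}
\label{sec:cra}

Following~\cite{CRA}, a \emph{$k$-disk solution} of CRA is one in
which at most $k$ of the points receive a positive radius.

\begin{theorem}
For points on a line, the worst-case ratio between the best $k$-disk
solution of CRA and an optimal solution is at least $1+\frac1{4k+4}$
for every $k$, and is $1+(\frac14+o(1))/k$ as $k\to\infty$.
\end{theorem}
\begin{proof}
The disks around collinear points have a connected union exactly when
they cover the segment between the two extreme points. The upper bound
is thus Theorem~\ref{thm:weighted} with unit weights. For the lower
bound, take the points $0,x_1,\dots,x_{2k},\Lambda$ of
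Section~\ref{sec:lower}. The tiles have total radius $\Lambda/2$. By
Lemma~\ref{lem:waste}, a $k$-disk solution has total radius at least
$(\Lambda+k/4)/2$.
\end{proof}

\section{Discussion and Open Problems}

For large $k$, a limit of $k$ awake sensors costs about a $1/(4k)$
fraction of the lifetime in the worst case. The two halves of the
proof agree on where the difficulty lies. The inequality
$\beta(1-\beta/4)\le1$ is tight at density $\beta=2$, and the lower
bound uses $2k$ sensors.

Our upper bound is asymptotic, and the $k_0$ that the proof supplies
is enormous. We do not know the exact value of $\gamma_k$ for any
$k\ge2$, or whether $\gamma_k=1+\frac1{4k}+O(k^{-2})$.

The schedules of Theorem~\ref{thm:main} reset their radii. In the
\textsc{Set Once} model of~\cite{BBR} the lower bound still holds,
since the unrestricted schedule in Theorem~\ref{thm:lower} sets each
radius once, but our upper bound does not apply. Finally, one-disk
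solutions to CRA have the same worst-case ratio on the line and in the
plane, and Chambers et al.~\cite{CRA} expect the same of two-disk
solutions. It would be interesting to know whether the constant
$\frac14$ also survives in the plane.

\end{document}
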